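# WHEN THE RIGHT REPRESENTATION IS UNKNOWN: MINIMAX REUSE OF BENCHMARK SCORES UNDER TASK AND EVALUATOR SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benchmark scores can sharpen an estimate of a language model's deployment performance if their conditional mean, given a task representation, is the same in both populations. Several representations are usually plausible, and the condition may hold for some but not others. We ask what a benchmark is worth when at least $k$ of $J$ representations are valid and we do not know which. First, for nested informative representations and any $k<J$, no regular asymptotically linear estimator improves on ignoring the benchmark. Second, an improvement is nevertheless possible. A vote among the $J$ fusion estimates has smaller asymptotic risk than the efficient target-only estimator, uniformly over local violations of the other conditions. Third, we bound the minimax improvement from both sides. It decays as $\log M/M^2$, where $M=\lfloor J/k\rfloor$, and an explicit rule attains this rate under arbitrary correlation among the estimates. Finally, when target evaluations are scarce, we determine the minimax risk exactly for every $k$ and $J$. This result covers a common evaluator, and also different evaluators whose residual regression slope depends only on the coarsest representation. A valid strict majority preserves the entire fusion gain, and one valid representation out of two preserves about 52% of it.

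## 1 INTRODUCTION

Expert evaluation of a large language model on deployment tasks is expensive, while benchmark scores are already available. Anonymous (2026) combine the two with the Covariate-Adaptive Fusion Estimator (CAFE), which allows both the tasks and the evaluator to change at deployment. CAFE rests on conditional mean invariance: given a task representation $X$, the benchmark evaluator's score must have the same mean in the source and target populations.

This condition is a property of the chosen representation. That paper constructs ten representations of HealthBench tasks, using prompts with or without rubrics at five levels of dimension reduction, and runs CAFE with one of them. Neither the coarsest nor the finest is automatically safe. A coarse representation can omit an attribute that drives the shift. A fine one can encode writing style, whose relation to the score may differ between curated and real queries even when category-level means agree. An analyst may therefore trust some members of a list without being able to name them.

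We ask whether this weaker belief has any guaranteed value. Large violations can be detected from the target scores. The difficult violations are those comparable to the sampling error, since they cannot be detected reliably and still matter for estimation. Efficiency theory suggests that the belief has no value: an influence function must be insensitive to every permitted violation, and we show that this eliminates all borrowing.

That conclusion does not extend to general estimators. We construct a **voting estimator** that moves the target-only estimate a bounded step in the direction favored by the $J$ CAFE estimates. A valid representation votes against the target-only sampling error. An invalid one may cast a nearly constant vote, but that vote is still negatively correlated with the error. The benefit is linear in the step size and the cost is quadratic, so a suitable step improves the risk whatever the local biases are.

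We then study the best possible guarantee. The lower bound perturbs the benchmark so that disjoint groups of representations endorse different target means, with only the target-only estimate available to decide among them. The upper bound must work with a list of estimates that is itself noisy and correlated. The two bounds meet in the scarce-evaluation limit of Theorem 3.

## 2 DEPLOYMENT SETTINGS

Let $W$ contain all recorded task features, and let $X_1,\ldots,X_J$ be fixed functions of $W$. The source sample consists of $n_{\mathcal S}$ independent copies of $(W,Y)\sim P_{\mathcal S}$, where $Y$ is the *benchmark evaluator* score. An independent target sample consists of $n_{\mathcal T}$ independent copies of $(W,R,RY,R\widetilde Y)$. Here $(W,Y,\widetilde Y)\sim P_{\mathcal T}$, $\widetilde Y$ is the *target evaluator* score, and $R$ is an independent Bernoulli variable with known mean $\alpha>0$. The estimand is $\mu=\mathbb E_{\mathcal T}\widetilde Y$. The *same-evaluator setting* is the case $\widetilde Y=Y$.

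Let $N=n_{\mathcal S}+n_{\mathcal T}\to\infty$ with $J$ fixed and limiting sample proportions $\pi_{\mathcal S},\pi_{\mathcal T}>0$. Write $\mathbb I_{\mathcal S},\mathbb I_{\mathcal T}$ for the sample indicators and $\mathbb P_{\mathcal S},\mathbb P_{\mathcal T}$ for the sample averages. For functions of an observed record $O$, put
$$\langle f,h\rangle=\pi_{\mathcal S}\mathbb E_{\mathcal S}(fh)+\pi_{\mathcal T}\mathbb E_{\mathcal T}(fh),\qquad \|f\|^2=\langle f,f\rangle .$$

Representation $j$ is *valid* if $\mathbb E_{\mathcal S}(Y\mid X_j)=\mathbb E_{\mathcal T}(Y\mid X_j)$. The analyst knows only that at least $k$ representations are valid, where $1\le k\le J$. Throughout,
$$M=\lfloor J/k\rfloor .$$

We work near a law $P=(P_{\mathcal S},P_{\mathcal T})$ at which all $J$ representations are valid, so that none can be consistently rejected. Remark 2 treats other laws. A *path* is a family $P_t$, for small $t\ge0$, whose source and target densities relative to $P$ are $1+ts_{\mathcal S}+O(t^2)$ and $1+ts_{\mathcal T}+O(t^2)$ in supremum norm. The functions $s_{\mathcal S},s_{\mathcal T}$ are bounded and centered. The corresponding *score* is
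$$h=\mathbb I_{\mathcal S}s_{\mathcal S}+\mathbb I_{\mathcal T}\{Rs_{\mathcal T}+(1-R)\mathbb E_{\mathcal T}(s_{\mathcal T}\mid W)\}.$$
A path is *admissible* if some fixed set of $k$ representations stays valid along it. With data drawn from $P_t$ at $t=N^{-1/2}$, define
$$\operatorname{Risk}(\widehat\mu)=\sup_{\text{admissible paths}}\ \lim_{C\to\infty}\limsup_{N\to\infty}\mathbb E\big[N\{\widehat\mu-\mu(P_t)\}^2\wedge C\big],\qquad V_{k,J}=\inf_{\widehat\mu}\operatorname{Risk}(\widehat\mu).$$
The infimum is over all estimator sequences. The supremum places no limit on the size of the local violations.

## 3 RELATED WORK

**Data fusion with possibly invalid sources.** Efficiency under specified alignment conditions is characterized by Li and Luedtke (2023), Li et al. (2023), and, for evaluator shift, Anonymous (2026). Adaptive procedures can match an oracle at each fixed distribution (Hu et al., 2022). When the external bias is unrestricted, however, gains at small biases are paid for at intermediate ones (Chen et al., 2021; Oberst et al., 2022; Armstrong et al., 2025). We show that this payment is avoidable once some unspecified candidate is known to be valid.

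**Several candidate assumptions.** Yang et al. (2024) test a causal null hypothesis when at least one of several models is correct. Ghosh and Rothenhäusler (2026) assume that one of several adjustment sets is valid, and change the estimand so that the candidates agree. Majority conditions provide identification with invalid instruments (Kang et al., 2016). Here the target evaluations already identify the original estimand. Our question concerns its precision, including when valid candidates are a small minority.

**Gaussian minimax theory.** Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals over unions of convex sets to within multiplicative factors of the minimax risk. Such guarantees do not decide whether the target-only risk can be beaten. Our answer involves the least Fisher information of a finite Gaussian mixture. Barletta and Dytso (2026) give lower bounds for that information, and Ma et al. (2024) study the related approximation problem. We claim no novelty for this scalar quantity, which corresponds to a list of candidate means observed without noise. Our proofs borrow the cosine-squared prior and tangent correction of Bickel (1981), unbiased estimation of trigonometric functions as in Lepski et al. (1999), and Gaussian data splitting as in Leiner et al. (2025).

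## 4 FUSION UNDER AN UNKNOWN REPRESENTATION

### 4.1 Semiparametric Efficiency Theory

Let $m_j(X_j)$ be the shared conditional mean of $Y$ at $P$, and let $q_j$ be the target-to-source density ratio of $X_j$. Write
$$m=\mathbb E_{\mathcal T}(Y\mid W),\quad \widetilde m=\mathbb E_{\mathcal T}(\widetilde Y\mid W),\quad \varepsilon=Y-m,\quad\widetilde\varepsilon=\widetilde Y-\widetilde m.$$
The efficient target-only estimator has influence function and variance
$$\phi_0=\frac{\mathbb I_{\mathcal T}}{\pi_{\mathcal T}}\Big(\widetilde m-\mu+\frac R\alpha\widetilde\varepsilon\Big),\qquad V_0=\|\phi_0\|^2.$$
This baseline already uses all of $W$, so any improvement on it comes from the benchmark. For a coefficient $a(X_j)$, representation $j$ supplies the correction
$$\Delta_{j,a}=\frac{\mathbb I_{\mathcal S}}{\pi_{\mathcal S}}q_ja\,(Y-m_j)-\frac{\mathbb I_{\mathcal T}}{\pi_{\mathcal T}}a\Big(m-m_j+\frac R\alpha\varepsilon\Big).$$
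Define
$$\gamma_j=\mathbb E_{\mathcal T}\{\varepsilon\widetilde\varepsilon+\alpha\widetilde m(m-m_j)\mid X_j\},$$
$$\sigma_j^2=\mathbb E_{\mathcal T}\{\varepsilon^2+\alpha(m-m_j)^2\mid X_j\}+\frac{\alpha\pi_{\mathcal T}}{\pi_{\mathcal S}}q_j\operatorname{Var}_{\mathcal S}(Y\mid X_j).$$
Iterated expectation gives $\langle\phi_0,\Delta_{j,a}\rangle=-\mathbb E_{\mathcal T}(a\gamma_j)/(\alpha\pi_{\mathcal T})$ and $\|\Delta_{j,a}\|^2=\mathbb E_{\mathcal T}(a^2\sigma_j^2)/(\alpha\pi_{\mathcal T})$. Thus $a_j=\gamma_j/\sigma_j^2$ minimizes $\|\phi_0+\Delta_{j,a}\|^2$. With $\Delta_j=\Delta_{j,a_j}$,
$$g_j:=\|\Delta_j\|^2=-\langle\phi_0,\Delta_j\rangle,\qquad\|\phi_0+\Delta_j\|^2=V_0-g_j.\tag{1}$$
When $X_j=W$, these are the coefficient and efficiency gain of CAFE. In general, they describe CAFE with its target regressions fitted on all recorded features. Put $g=\min_jg_j$.

**Assumption 1** (Regularity)**.** *At $P$, all $J$ representations are valid, $Y$ and $\widetilde Y$ are bounded, and $g>0$. Each $q_j$ is bounded above and away from zero. In both populations, $\operatorname{Var}(Y\mid W)$ is bounded away from zero.*

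The next condition is needed only for lower bounds on the risk.

**Assumption 2** (Informative refinements)**.** *For $j\ge2$, $X_{j-1}$ is a function of $X_j$, and $\operatorname{Var}_{\mathcal S}(m_j\mid X_{j-1})$ is bounded away from zero.*

For example, let $W$ consist of $J$ independent nondegenerate signs, let $X_j$ contain the first $j$, and let the shift change only the law of $W_1$. Both assumptions hold if, in both populations, $Y=\widetilde Y$ is Bernoulli with conditional mean $1/2+\sum_jW_j/(4J)$.

**Proposition 1.** *Under Assumptions 1–2, let $k<J$. Every asymptotically linear estimator that is regular along all admissible paths has asymptotic variance at least $V_0$.*

**Remark 1.** Proposition 1 does not imply $V_{k,J}=V_0$. The usual local asymptotic minimax theorem assumes a convex tangent cone (van der Vaart, 1998, Theorem 25.21). Our admissible scores form a union of subspaces.

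### 4.2 Voting Estimator

We partition each sample into a fixed number of folds. In the following averages, each summand uses functions fitted outside its own fold:
$$\widehat\mu_0=\mathbb P_{\mathcal T}\Big[\widehat{\widetilde m}+\frac R\alpha(\widetilde Y-\widehat{\widetilde m})\Big],$$
$$\widehat D_j=\mathbb P_{\mathcal S}\big[\widehat q_j\widehat a_j(Y-\widehat m_j)\big]-\mathbb P_{\mathcal T}\Big[\widehat a_j\Big\{\widehat m-\widehat m_j+\frac R\alpha(Y-\widehat m)\Big\}\Big].$$
The $j$th CAFE estimate is $\widehat\mu_0+\widehat D_j$. We estimate the matrix $(\langle\Delta_i,\Delta_j\rangle)$ by the empirical Gram matrix of the fitted corrections, and denote its diagonal entries by $\widehat g_j$.

**Assumption 3** (Nuisance estimation)**.** *Under $P$, the fitted functions are uniformly bounded and $L_2$-consistent. For each $j$ and each fold, $\|\widehat q_j-q_j\|_{L_2(P_{\mathcal S})}\|\widehat m_j-m_j\|_{L_2(P_{\mathcal S})}=o_P(N^{-1/2})$.*

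The true functions at $P$ satisfy this assumption, so it is not needed for statements about the number $V_{k,J}$. It ensures that all estimators constructed below can be implemented without knowing $P$.

> **Algorithm 1** Voting estimator
>
> **Input:** Source data, target data, representations $X_1,\ldots,X_J$, and $k$.
>
> 1. Compute $\widehat\mu_0$ and $(\widehat D_j,\widehat g_j)$ for $j=1,\ldots,J$.
> 2. Set $\widehat s=\sum_j\widehat g_j^{-1/2}$.
> 3. **Return** $\displaystyle\widehat\mu_{\rm vote}=\widehat\mu_0+\frac{k}{\widehat s^{\,2}}\sqrt{\frac2{\pi N}}\sum_{j=1}^J\widehat g_j^{-1/2}\operatorname{sign}(\widehat D_j)$.

**Theorem 1** (Uniform improvement)**.** *Under Assumptions 1 and 3,*
$$\operatorname{Risk}(\widehat\mu_{\rm vote})\le V_0-\frac{2k^2}{\pi\big(\sum_jg_j^{-1/2}\big)^2}\le V_0-\frac2\pi\Big(\frac kJ\Big)^2g .$$

**Remark 2.** Suppose only $J'\ge k$ representations are valid at $P$, these satisfy Assumptions 1 and 3, and the other corrections $\widehat D_j$ have nonzero probability limits. Discard every representation with $|\widehat D_j|>N^{-1/4}$. This leaves exactly the valid ones with probability tending to one, under $P$ and hence under contiguous alternatives. Theorem 1 then applies with $J'$ in place of $J$. If only one remains, its CAFE estimate can be used directly.

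### 4.3 Minimax Risk

Let $Z$ be standard normal. For a random variable $\theta$ independent of $Z$, put $\operatorname{mmse}(\theta)=\mathbb E\operatorname{Var}(\theta\mid\theta+Z)$, and define
$$I_M=1-\sup\{\operatorname{mmse}(\theta):\theta\text{ takes at most }M\text{ values}\}.$$
Clearly $I_1=1$. On two points, equal weights are optimal by symmetry and concavity. Evaluating the resulting Bayes risk gives
$$I_2=1-\max_{u>0}u^2e^{-u^2/2}\,\mathbb E\operatorname{sech}(uZ)\approx0.52 .$$

Let $V_*$ be the supremum of $\langle\phi_0,h\rangle^2/\|h\|^2$ over paths with nonzero score that keep all $J$ representations valid. Then $g_*=V_0-V_*$ is the efficiency gain when all of them are known to be valid.

**Theorem 2** (Cost of an unknown representation)**.** *There is a universal sequence $\epsilon_M\to0$ with the following properties.*

*(i) Under Assumption 1,*
$$V_0-V_{k,J}\ge(2-\epsilon_M)\frac{\log M}{M^2}\,g .$$

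*(ii) Under Assumptions 1–2, $V_0-V_{k,J}\le I_M\,g_*$. For $M\ge2$, this implies*
$$V_0-V_{k,J}\le(2+\epsilon_M)\frac{\log M}{M^2}\,g_* .$$

Part (i) requires neither nesting nor any condition on the correlations among the corrections. Together with Theorem 1, the result places the minimax gain between universal multiples of $g\log(2M)/M^2$ and $g_*\log(2M)/M^2$, for all $k$ and $J$. With scarce target evaluations we obtain an exact answer.

**Theorem 3** (Scarce target evaluations)**.** *Fix $P$, $k$, $J$ and the sample proportions, and suppose Assumptions 1–2 hold for all small $\alpha$. Suppose that, for some function $\beta$,*
$$\operatorname{Cov}_{\mathcal T}(Y,\widetilde Y\mid W)=\beta(X_1)\operatorname{Var}_{\mathcal T}(Y\mid W),\qquad \varrho^2:=\frac{\mathbb E_{\mathcal T}(\beta^2\varepsilon^2)}{\mathbb E_{\mathcal T}(\widetilde\varepsilon^{\,2})}>0 .$$
*Then*
$$\lim_{\alpha\to0}\frac{V_{k,J}}{V_0}=1-\varrho^2I_{\lfloor J/k\rfloor}.$$
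*In the same-evaluator setting, the covariance condition holds automatically and $\varrho=1$.*

**Remark 3.** In this limit, CAFE with a known valid representation removes the fraction $\varrho^2$ of the target-only risk. Exactly the fraction $I_M$ of that gain survives. Theorem 3 also shows that the constant 2 in Theorem 2(i) cannot be increased.

For illustration, Anonymous (2026) report a residual correlation of $0.756$ between their two evaluators. With a constant slope, the limiting risk reduction would be about 57% if a strict majority of representations is valid. It would be about 30% if one knows only that the prompt representation or the prompt–rubric representation is valid.

## 5 DISCUSSION

A benchmark can be reused with a guaranteed gain without committing to one task representation. The guarantee depends on the fraction of the list that is valid, and it falls quickly once that fraction is small. Standard efficiency calculations do not detect it.

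The gain is specific to estimation. If $k\le J/2$, the construction in Appendix B.3 with $r=0$ gives two admissible paths whose scores differ by any chosen multiple of $\phi_0$. Their log-likelihood ratio is asymptotically affine in $\widehat\mu_0$. A target-only test is therefore asymptotically most powerful between them, so the benchmark cannot improve worst-case power for certifying a performance threshold.

Our results are local and asymptotic, and we report no experiments. The rule behind Theorem 2(i) is designed for large $M$, and Algorithm 1 is the simpler choice for short lists. The exact risk at a fixed evaluation fraction remains open, as does the construction of shortest uniformly valid confidence intervals.

## A AUXILIARY RESULTS

Throughout, $\varphi$ is the standard normal density.

### A.1 The Gaussian Limit

Along any path, a Taylor expansion of the likelihood ratio $\mathcal L_N$ at $t=N^{-1/2}$ and a direct calculation give
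$$\log\mathcal L_N=N^{-1/2}\sum_{i=1}^Nh(O_i)-\tfrac12\|h\|^2+o_P(1),\qquad \sqrt N\{\mu(P_t)-\mu\}\to\langle\phi_0,h\rangle.\tag{2}$$
The derivative of the source-minus-target conditional mean given $X_j$ is
$$\mathcal D_jh=\mathbb E_{\mathcal S}\{(Y-m_j)s_{\mathcal S}\mid X_j\}-\mathbb E_{\mathcal T}\{(Y-m_j)s_{\mathcal T}\mid X_j\}.$$
It vanishes if representation $j$ stays valid. Iterated expectation gives
$$\langle\Delta_j,h\rangle=\mathbb E_{\mathcal T}(a_j\mathcal D_jh).\tag{3}$$
The function $\phi_0$ is itself a score, with $s_{\mathcal S}=0$ and $s_{\mathcal T}=(\widetilde m-\mu+\widetilde\varepsilon/\alpha)/\pi_{\mathcal T}$.

**Lemma 1.** *Under Assumptions 1 and 3, along every admissible path the estimated Gram matrix is consistent and*
$$\sqrt N\big(\widehat\mu_0-\mu(P_t),\widehat D_1,\ldots,\widehat D_J\big)\xrightarrow{d}(T,D_1,\ldots,D_J).$$
*The limit is Gaussian, and its covariance is the Gram matrix of $(\phi_0,\Delta_1,\ldots,\Delta_J)$. Moreover, $\mathbb ET=0$, and $\mathbb ED_j=0$ for at least $k$ indices.*

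*Proof.* Work under $P$ and condition on the training data for one fold. That fold's version of $\widehat\mu_0$ has mean $\mu$. Its version of $\widehat D_j$ has mean
$$\mathbb E_{\mathcal S}\{(\widehat q_j-q_j)\widehat a_j(m_j-\widehat m_j)\}=o_P(N^{-1/2}).$$
The fitted summands converge to the true summands in $L_2$. Conditional Chebyshev inequalities therefore give asymptotic linearity with influence functions $\phi_0$ and $\Delta_j$, and consistency of the Gram matrix. Contiguity and Le Cam's third lemma, applied with (2) and (3), finish the proof. ∎

### A.2 Construction of Admissible Paths

**Lemma 2.** *Suppose Assumptions 1–2 hold.*

*(i) For any bounded $f_1(X_1),\ldots,f_J(X_J)$, there is a score $h$ with $s_{\mathcal T}=0$ and $\mathcal D_jh=f_j$ for every $j$.*

*(ii) If a score $h$ satisfies $\mathcal D_jh=0$ for all $j$ in a set $B$, then some path with score $h$ keeps every representation in $B$ valid.*

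*Proof.* (i) Write $A_js=\mathbb E_{\mathcal S}\{(Y-m_j)s\mid X_j\}$. For bounded $f(X_j)$, define
$$Q_jf=\frac{f\,(Y-m_j)}{\operatorname{Var}_{\mathcal S}(Y\mid X_j)}-\frac{\mathbb E_{\mathcal S}(f\mid X_{j-1})\,(m_j-m_{j-1})}{\operatorname{Var}_{\mathcal S}(m_j\mid X_{j-1})},$$
omitting the second term when $j=1$. This function is bounded and centered. The second term is a function of $X_j$, so $A_jQ_jf=f$.

For $j\ge2$, the identity $\mathbb E_{\mathcal S}(m_j\mid X_{j-1})=m_{j-1}$ gives
$$\mathbb E_{\mathcal S}(Q_jf\mid X_{j-1})=0,\qquad\mathbb E_{\mathcal S}(Y\,Q_jf\mid X_{j-1})=0.$$
Hence $A_iQ_jf=0$ for $i<j$. Recursively set $s^{(j)}=Q_j\big(f_j-A_j\sum_{i<j}s^{(i)}\big)$. Then $s_{\mathcal S}=\sum_js^{(j)}$ solves all $J$ equations. In particular, $A=(A_1,\ldots,A_J)$ has a bounded linear right inverse for the supremum norms.

(ii) Put $dP_{\mathcal T,t}=(1+ts_{\mathcal T})\,dP_{\mathcal T}$, and let $m_{j,t}$ be its conditional mean of $Y$ given $X_j$. For $j\in B$, the hypothesis gives $m_{j,t}=m_j+tA_js_{\mathcal S}+O(t^2)$ uniformly. Define $A_{j,t}$ by replacing $m_j$ with $m_{j,t}$ in $A_j$. Then
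$$A_{j,t}(1+ts_{\mathcal S})=O(t^2),\qquad j\in B.$$
The operator $(A_{j,t})_j$ differs from $A$ by $O(t)$. By a Neumann series, it has a right inverse that is uniformly bounded for small $t$. We can thus choose $z_t=O(t^2)$ with $A_{j,t}(1+ts_{\mathcal S}+z_t)=0$ for all $j\in B$. The function $1+ts_{\mathcal S}+z_t$ is positive for small $t$, and normalizing it gives the required source density. ∎

### A.3 A Rule for Correlated Candidates

Write $\partial=\sum_j\partial/\partial y_j$ for the derivative along $\mathbf 1=(1,\ldots,1)$.

**Lemma 3.** *Let $\Lambda=J/k$. For every $J\times J$ covariance matrix $\Sigma$ with diagonal entries at most one, there is a bounded $C^1$ function $\psi_\Sigma$ with bounded gradient, jointly continuous in $(y,\Sigma)$, with the following property. If $y\sim\mathcal N(b,\Sigma)$ and at least $k$ coordinates of $b$ vanish, then*
$$\mathbb E\{2\partial\psi_\Sigma(y)-\psi_\Sigma(y)^2\}\ge\{2-o(1)\}\frac{\log\Lambda}{\Lambda^2}$$
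*as $\Lambda\to\infty$, uniformly in $k$, $b$ and $\Sigma$.*

*Proof.* Fix $\delta\in(0,1/4)$. Constants $C$ and $o(1)$ terms depend only on $\delta$, and $\Lambda$ is taken large. Put $L=\log\Lambda$ and $\omega^2=2(1-3\delta)L$.

**Step 1: a narrow kernel.** Define the probability density
$$F(x)=c\,e^{-\delta x^2/2}\left\{\frac{\sin(\omega x/2)}{\omega x/2}\right\}^2 .$$
The squared factor has integral $2\pi/\omega$ and is bounded below on $|x|\le1/\omega$. Hence $\omega/(2\pi)\le c\le C\omega$. That factor also equals $\int e^{isx}\Omega(ds)$, where $\Omega$ is the triangular law on $[-\omega,\omega]$. For $0\le\tau\le1+\delta$, set
$$F_\tau(x)=\frac c{\sqrt{1-\delta\tau}}\int\exp\left\{\frac{isx-\delta x^2/2+\tau s^2/2}{1-\delta\tau}\right\}\Omega(ds).$$
Gaussian integration gives $\mathbb EF_\tau(x+\sqrt\tau Z)=F(x)$. The function $F_\tau$ is real and even, with integral one. Since $(1+\delta)(1-3\delta)\le(1-\delta)(1-\delta-\delta^2)$,
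$$|F_\tau(x)|\le C\omega\Lambda^{1-\delta}e^{-\delta x^2/2}.$$

**Step 2: a wide kernel.** The density $\lambda(x)=(4L)^{-1}\operatorname{sech}^2\{x/(2L)\}$ satisfies
$$|\lambda'|\le\lambda/L,\qquad \lambda(x)\ge\frac{e^{-|x|/L}}{4L},\qquad\int_{|x|}^\infty\lambda\le2L\lambda(x).\tag{4}$$
Let $\tau_j=(1+\delta)\Sigma_{jj}$, and define
$$U_j(x)=\int_0^x(F_{\tau_j}-\lambda),\qquad u_j(x)=\mathbb EU_j(x+\sqrt{\tau_j}Z).$$
Both functions are odd and vanish at infinity. Also, $u_j'(x)=F(x)-\mathbb E\lambda(x+\sqrt{\tau_j}Z)$. By (4), the last expectation is at most $(1+C/L)\lambda(x)$. Integrating the derivatives from $|x|$ to infinity, and using $\int_{|x|}^\infty F\le Ce^{-\delta x^2/2}$, we obtain
$$u_j'\ge F-(1+C/L)\lambda,\qquad|u_j|\le CL\lambda,\qquad|U_j|\le C\omega\Lambda^{1-\delta}L\lambda.\tag{5}$$

**Step 3: the rule.** Define
$$S(y)=\frac1J\sum_j\int_0^{y_j}\lambda,\qquad\nu(y)=\frac1k\sum_j\lambda(y_j).$$
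Then $|S|\le1/2$, $\partial S=\nu/\Lambda$ and $|\partial\nu|\le\nu/L$.

Choose a smooth $w:(0,\infty)\to[0,1]$ that equals one on $(0,L]$, vanishes on $[L^2,\infty)$, and satisfies $|xw'(x)|\le2/\log L$. Put $\eta=(1-\delta)\pi$ and $H(s)=\tan(\eta s)/\eta$. On $[-1/2,1/2]$ we have $1\le H'=1+\eta^2H^2\le C$ and $|H''|\le C$.

Let $\zeta\sim\mathcal N(0,\Sigma)$ be independent of $y$. The vectors
$$y'=y+\delta^{-1/2}\zeta,\qquad y''=y-\delta^{1/2}\zeta$$
are independent, both have mean $b$, and $\operatorname{Var}(y_j'')=\tau_j$. Below, $H$ and $H'$ are evaluated at $S(y')$, $\nu$ at $y'$, and $w$ at $\nu(y')$. Set
$$\Psi=H+(1-\delta)H'w\,\frac1J\sum_jU_j(y_j''),\qquad\psi_\Sigma(y)=\kappa\,\mathbb E_\zeta\Psi,\qquad\kappa=\frac{\eta^2(1-2\delta)\omega}{\pi\Lambda}.$$
Writing $\zeta$ as $\Sigma^{1/2}$ times a standard Gaussian vector, dominated convergence gives the stated regularity.

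Put $\nu_b=\nu(b)$ and $\overline H=\mathbb EH'\ge1$. By (4), $\nu/\nu_b$ is a fixed convex combination of variables lying between $e^{-|y_j'-b_j|/L}$ and $e^{|y_j'-b_j|/L}$. Jensen's inequality therefore yields
$$\mathbb E(\nu/\nu_b)^L\le C,\qquad\mathbb E(\nu/\nu_b)^{-2}\le C.\tag{6}$$

**Step 4: the derivative.** Independence of $y'$ and $y''$ gives
$$\Lambda\,\mathbb E\partial\Psi=\mathbb E(H'\nu)+(1-\delta)\Big[\mathbb E(H'w)\frac1k\sum_ju_j'(b_j)+\mathbb E\{\partial(H'w)\}\frac1k\sum_ju_j(b_j)\Big].$$
Since $\lambda(y_j')\ge\lambda(b_j)(1-|y_j'-b_j|/L)$, the first term is at least $(\overline H-C/L)\nu_b$. Because $F\ge0$ and $k$ coordinates of $b$ vanish, (5) gives
$$\frac1k\sum_ju_j'(b_j)\ge\frac\omega{2\pi}-(1+C/L)\nu_b,\qquad\frac1k\sum_j|u_j(b_j)|\le CL\nu_b.$$
Also, $|\partial(H'w)|\le CL^2/\Lambda+C/(L\log L)=o(1/L)$. Combining these bounds,
$$\Lambda\,\mathbb E\partial\Psi\ge(1-\delta)\frac\omega{2\pi}\mathbb E(H'w)+\frac\delta2\overline H\nu_b .$$
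If $\nu_b\le L/3$, then (6) and Markov's inequality show that $w=1$ with probability $1-o(1)$. If $\nu_b>L/3$, the last term alone exceeds $\overline H\omega/(2\pi)$, because $\omega\le\sqrt{2L}$. In either case,
$$\mathbb E\partial\Psi\ge\frac{(1-2\delta)\omega}{2\pi\Lambda}\overline H.\tag{7}$$

**Step 5: the second moment.** The inequality $w\le L^2/\nu$ and (6) imply $\nu_b^2\,\mathbb Ew^2\le CL^4$. By independence, Minkowski's inequality, (4) and (5),
$$\mathbb E(\Psi-H)^2\le C(\omega\Lambda^{-\delta}L\nu_b)^2\,\mathbb Ew^2\le C\omega^2L^6\Lambda^{-2\delta}=o(1).$$
Thus $\mathbb E\Psi^2\le(\overline H-1)/\eta^2+o(1)$. Jensen's inequality, (7) and the choice of $\kappa$ now give
$$\mathbb E(2\partial\psi_\Sigma-\psi_\Sigma^2)\ge\frac{\kappa^2}{\eta^2}\{1-o(1)\}=\{2-o(1)\}(1-\delta)^2(1-2\delta)^2(1-3\delta)\frac{\log\Lambda}{\Lambda^2}.$$
Letting $\delta$ decrease to zero sufficiently slowly with $\Lambda$ proves the lemma. ∎

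### A.4 A Lattice Prior

For completeness, we prove the one estimate of $I_M$ that we use.

**Lemma 4.** *As $M\to\infty$, $I_M\le\{2+o(1)\}\log M/M^2$.*

*Proof.* Brown's identity states that $1-\operatorname{mmse}(\theta)$ is the Fisher information of the density of $\theta+Z$ (Brown, 1971). Put
$$\omega^2=2\log M+20\log\log M,\quad d=2\pi/\omega,\quad\ell=Md,\quad f(t)=\cos^2(\pi t/\ell)\,\mathbb I(|t|<\ell/2).$$
Give $t\in d\mathbb Z$ mass proportional to $f(t)$. This prior has at most $M$ atoms. The density of $\theta+Z$ is proportional to $p(x)=d\sum_tf(t)\varphi(t-x)$, and $\int p\sim\ell/2$.

By Poisson summation, uniformly in $x$ and for $0\le i\le4$,
$$d\sum_t(t-x)^i\varphi(t-x)=\mathbb EZ^i+O(\omega^4e^{-\omega^2/2})=\mathbb EZ^i+o(1/\ell).$$
The derivative $f'$ is $O(1/\ell)$ and has Lipschitz constant $O(\ell^{-2})$. Expanding $f$ around $x$ gives
$$p=f\{1+o(1)\}+O(\ell^{-2}),\qquad p'=f'+o(f/\ell)+O(\ell^{-2}).$$
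Let $A=\ell^{1/4}$. On $|x|\le\ell/2-A$ we have $f\ge4A^2/\ell^2$. The integral of $p'^2/p$ over this region is therefore at most
$$\{1+o(1)\}\int_{-\ell/2}^{\ell/2}\frac{f'^2}{f}+o(1/\ell)=\{1+o(1)\}\frac{2\pi^2}{\ell}.$$
On the remaining region, Cauchy–Schwarz gives $p'^2/p\le d\sum_tf(t)(t-x)^2\varphi(t-x)$. Splitting this sum at $|t|=\ell/2-2A$ bounds its integral by
$$O(A^3/\ell^2)+O(\ell)\,\mathbb E\{Z^2\mathbb I(|Z|>A)\}=o(1/\ell).$$
After normalization, the Fisher information is at most $\{1+o(1)\}4\pi^2/\ell^2=\{1+o(1)\}\omega^2/M^2$. ∎

## B PROOFS

### B.1 Proof of Proposition 1

Let $\phi$ be the estimator's influence function. Regularity, (2) and Le Cam's third lemma give $\langle\phi-\phi_0,h\rangle=0$ for every admissible score $h$.

By Lemma 2(i), choose $h_j$ with $\mathcal D_jh_j=\mathcal D_j\phi_0$ and $\mathcal D_ih_j=0$ for $i\ne j$. Since $k\le J-1$, Lemma 2(ii) shows that each $h_j$ is admissible. The score $\phi_0-\sum_jh_j$ is annihilated by every $\mathcal D_j$, so it is also admissible. Hence $\phi_0$ is a sum of admissible scores, and $\langle\phi,\phi_0\rangle=V_0$. Cauchy–Schwarz gives $\|\phi\|^2\ge V_0$. ∎

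### B.2 Proof of Theorem 1

Put $s=\sum_jg_j^{-1/2}$ and $c=k\sqrt{2/\pi}/s^2$. No $D_j$ has an atom at zero. By Lemma 1, the scaled estimation error converges in law to
$$T+c\sum_jg_j^{-1/2}\operatorname{sign}(D_j).$$
By (1), the centered variable $T+D_j-\mathbb ED_j$ is independent of $D_j$. Therefore
$$\mathbb E\{T\operatorname{sign}(D_j)\}=-2\sqrt{g_j}\,\varphi\big(\mathbb ED_j/\sqrt{g_j}\big).$$
This is negative for every $j$, and it equals $-\sqrt{2g_j/\pi}$ for at least $k$ indices. The weighted sum of signs has absolute value at most $s$. The limiting second moment is thus at most
$$V_0-2ck\sqrt{2/\pi}+c^2s^2=V_0-\frac{2k^2}{\pi s^2}.$$
Finally, $s\le J/\sqrt g$. ∎

### B.3 Proof of Theorem 2

**Part (i).** Let $y_j=-\sqrt g\,D_j/g_j$, and let $\Sigma$ be the covariance matrix of $y$. By (1), $\Sigma_{jj}=g/g_j\le1$ and $\operatorname{Cov}(T,y_j)=\sqrt g$. At least $k$ coordinates of $y$ are centered. Form $\widehat g$, $\widehat y$ and $\widehat\Sigma$ from $\sqrt N\widehat D$ and the estimated Gram matrix, and use the estimator
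$$\widehat\mu_0-\sqrt{\widehat g/N}\,\psi_{\widehat\Sigma}(\widehat y).$$
By Lemma 1 and Gaussian integration by parts, its limiting risk is
$$\mathbb E\{T-\sqrt g\,\psi_\Sigma(y)\}^2=V_0-g\,\mathbb E(2\partial\psi_\Sigma-\psi_\Sigma^2).$$
Lemma 3 gives the claim for large $M$, since $M\le J/k<M+1$. The finitely many remaining values of $M$ are absorbed into $\epsilon_M$.

**Part (ii).** Take any score $r$ with $\mathcal D_jr=0$ for all $j$, rescaled so that $\langle\phi_0,r\rangle=\|r\|^2$. Let $v=\phi_0-r$. Then $\langle v,r\rangle=0$ and $\|v\|^2=V_0-\|r\|^2$. Moreover $v\ne0$, because $\langle v,\Delta_j\rangle=-g_j$ by (1) and (3).

Choose disjoint index sets $B_1,\ldots,B_M$ of size $k$, and any prior for $\theta$ supported on $\{\theta_1,\ldots,\theta_M\}$. By Lemma 2(i), there is a score $h_0$ that perturbs only the source and satisfies
$$\mathcal D_jh_0=-\theta_i\,\mathcal D_jv/\|v\|\qquad\text{for all }j\in B_i,\ i\le M.$$
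Let $\tau$ have an independent finitely supported prior, and put
$$h_{\theta,\tau}=h_0+\theta\frac v{\|v\|}+\tau\frac r{\|r\|},$$
omitting the last term if $r=0$. When $\theta=\theta_i$, this score is annihilated by $\mathcal D_j$ for every $j\in B_i$. By Lemma 2(ii), it belongs to an admissible path. Since $\langle\phi_0,h_0\rangle=0$, its local estimand is $\|v\|\theta+\|r\|\tau$.

By (2), this finite experiment converges to a Gaussian shift experiment. The shift $h_0$ is known, so a sufficient statistic in the limit is $(\theta+Z_1,\tau+Z_2)$ with independent standard normal errors. The limiting Bayes risk is
$$\|v\|^2\operatorname{mmse}(\theta)+\|r\|^2\operatorname{mmse}(\tau).\tag{8}$$

To transfer this bound, index the paths by $i$, with prior weights $p_i$, likelihood ratios $\mathcal L_{N,i}$ and scaled estimands $\vartheta_{N,i}=\sqrt N\{\mu(P_t)-\mu\}$. Once the truncation level exceeds the squared diameter of these estimands, every estimator has average risk at least
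$$\mathbb E_P\min_z\sum_ip_i\mathcal L_{N,i}(z-\vartheta_{N,i})^2 .$$
The minimum is a nonnegative continuous function of the likelihood ratios and estimands. By the portmanteau theorem, the lower limit of this expectation is at least (8). Thus $V_{k,J}$ is at least (8).

Now maximize over both priors. By Lemma 4, $\operatorname{mmse}(\tau)$ can be made arbitrarily close to one. Hence
$$V_{k,J}\ge V_0-(V_0-\|r\|^2)I_M .$$
The supremum of $\|r\|^2$ is $V_*$, which gives $V_0-V_{k,J}\le I_Mg_*$. Lemma 4 gives the remaining assertion. ∎

### B.4 Proof of Theorem 3

**Lower bound.** The function $\beta$ is bounded by Assumption 1. Consider the score
$$r=\frac{\mathbb I_{\mathcal T}R}{\alpha\pi_{\mathcal T}}(\widetilde\varepsilon-\beta\varepsilon).$$
Given $W$, the variable $\widetilde\varepsilon-\beta\varepsilon$ is centered and uncorrelated with $Y$. Hence $\mathcal D_jr=0$ for all $j$, and
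$$\langle\phi_0,r\rangle=\|r\|^2=(1-\varrho^2)\frac{\mathbb E_{\mathcal T}\widetilde\varepsilon^{\,2}}{\alpha\pi_{\mathcal T}},\qquad V_0=\frac{\mathbb E_{\mathcal T}\widetilde\varepsilon^{\,2}}{\alpha\pi_{\mathcal T}}+O(1).$$
The last display of Appendix B.3 gives $\liminf_{\alpha\to0}V_{k,J}/V_0\ge1-\varrho^2I_M$.

**A rule for a known list.** Fix $\delta>0$, and let $\mathcal A\subset\mathbb R$ be nonempty with at most $M$ points. Take a prior on $\mathcal A$ that maximizes the Bayes risk for estimating $\theta$ from $\theta+Z$. Its posterior mean $\widehat\theta$ is continuous. Differentiating the Bayes risk toward each point mass shows that $\widehat\theta$ has risk at most $1-I_M$ at every point of $\mathcal A$.

Let $f_{\mathcal A}(x)$ be $x-\widehat\theta(x)$ clipped to $[-K,K]$. Clipping increases the risk by at most $\mathbb E(|Z|-K)_+^2$, which is below $\delta$ for large $K$. For any $f$ bounded by $K$, the function
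$$\theta\mapsto\mathbb E\{Z-f(\theta+Z)\}^2=\int\{x-\theta-f(x)\}^2\varphi(x-\theta)\,dx$$
is Lipschitz, with a constant depending only on $K$. So there is $\eta>0$, independent of $\mathcal A$, such that
$$\mathbb E\{Z-f_{\mathcal A}(\theta+Z)\}^2\le1-I_M+2\delta\qquad\text{whenever }\operatorname{dist}(\theta,\mathcal A)\le2\eta.\tag{9}$$

**A rule for an observed list.** For $z\in\eta\mathbb Z^J$, define
$$\Theta_z=\{\theta:|\theta+z_j|\le\eta\text{ for at least }k\text{ indices }j\}.$$
Let $\mathcal A_z$ be a maximal subset of $\Theta_z$ whose points are more than $2\eta$ apart. Distinct points of $\mathcal A_z$ use disjoint sets of indices, so $|\mathcal A_z|\le M$. By maximality, every point of $\Theta_z$ is within $2\eta$ of $\mathcal A_z$.

The functions $\chi_z(x)=\prod_j(1-|x_j-z_j|/\eta)_+$ form a partition of unity. With $f_\varnothing=0$, put
$$\psi(y)=\sum_z\chi_z(y-y_1\mathbf 1)\,f_{\mathcal A_z}(y_1).$$
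This function is bounded and continuous. It is Lipschitz in $(y_2,\ldots,y_J)$, uniformly in $y_1$.

Suppose $b$ has at least $k$ zero coordinates and $y=b+Z\mathbf 1$. The weights $\chi_z(b-b_1\mathbf 1)$ are then deterministic. Whenever one is positive, $|b_1+z_j|\le\eta$ for every $j$ with $b_j=0$, so $b_1\in\Theta_z$. Convexity and (9) give
$$\mathbb E\{Z-\psi(b+Z\mathbf 1)\}^2\le1-I_M+2\delta.\tag{10}$$

**Upper bound.** Because $\beta$ is a function of every $X_j$, the definitions in Section 4.1 give $a_j=\beta+O(\alpha)$ uniformly. With $v=\phi_0-r$, it follows that $\|\Delta_j+v\|=O(1)$, whereas $\|v\|^2\sim\varrho^2V_0\to\infty$. Consequently,
$$g_1/V_0\to\varrho^2,\qquad\|\Delta_j-\Delta_1\|^2/g_1\to0 .$$

Use the estimator $\widehat\mu_0-\sqrt{\widehat g_1/N}\,\psi\big(-\sqrt{N/\widehat g_1}\,\widehat D\big)$. By Lemma 1, its limiting error is $T-\sqrt{g_1}\,\psi(y)$, where
$$y=-D/\sqrt{g_1}=b+Z\mathbf 1+\xi,\qquad b=\mathbb Ey,\qquad Z=y_1-b_1 .$$
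Here $\xi_1=0$, the law of $\xi$ does not depend on the path, and $\mathbb E|\xi|^2\to0$. Removing $\xi$ therefore changes the error by $o(\sqrt{g_1})$ in $L_2$, uniformly over paths.

By (1), $T-\sqrt{g_1}Z$ is centered, is independent of $Z$, and has variance $V_0-g_1$. Applying (10),
$$V_{k,J}\le V_0-g_1+g_1(1-I_M+2\delta)+o(V_0).$$
Divide by $V_0$, let $\alpha\to0$, and then let $\delta\to0$. The result matches the lower bound. ∎
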